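\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rr}{\mathbb R}
\newcommand{\cb}{\mathcal B}
\newcommand{\cc}{\mathcal C}
\newcommand{\ce}{\mathcal E}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\cl}{\mathcal L}
\newcommand{\cn}{\mathcal N}
\newcommand{\cu}{\mathcal U}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\cim}{\mathrm{CIM}}
\newcommand{\dags}{\mathfrak G_{n,k}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
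\newcommand{\start}{\mathsf{start}}

\title{Facets and Universality of Degree-Bounded Characteristic Imset Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The polytope $\cim_{n,k}$ has one vertex for each Markov equivalence class of directed acyclic graphs on $n$ nodes with in-degree at most $k$. Coons, Hollering and Paul found several families of its facets for $k=2$. We place all of them in three families defined for every $k\ge2$, decide exactly which members of these are facets, and list all facets with right-hand side $0$ or $1$. We then prove that every $0/1$-polytope is a face of some $\cim_{n,k}$. A quantitative form of this result shows, for fixed $k$ and $d=\dim\cim_{n,k}$, that facet coefficients reach $(cn/\log^3n)^{d/2}$ and that there are at least $(cn/\log^3n)^d$ facets. Both bounds are optimal up to the logarithmic factor in the base.
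\end{abstract}

\maketitle

\section{Introduction}

A directed acyclic graph (DAG) on $[n]$ specifies a statistical model, in which the joint density is the product of the conditional densities of the variables given their parents. Causal discovery asks for the DAG that best explains a data set. Observational data determine it only up to Markov equivalence \cite{VP}, and the \emph{characteristic imset} $\bc_\cg$ is a $0/1$ vector that records precisely the equivalence class of $\cg$ \cite{HLS}. The usual scores are affine in $\bc_\cg$. Maximizing a score is therefore a linear program over the convex hull $\cim_n$ of these vectors, and one would like to know its facets.

Studen\'y and Vomlel \cite{SV} gave two classes of valid inequalities for $\cim_n$. The \emph{specific} inequalities are indexed by antichains of sets. Studen\'y and Haws \cite{SH} proved that these describe the relaxation in which directed cycles are allowed, and observed that some are redundant for $\cim_n$. The second class comes from supermodular functions. Cussens, Haws and Studen\'y \cite{CHS} showed that the extreme functions give facets, and Studen\'y \cite{St} obtained a facet from each connected matroid. These classes do not suffice for $n=5$, by an example of Orlinskaya \cite[Section 12]{CHS}. Complete descriptions are known when the node order is prescribed \cite{XY} or the skeleton is a given tree \cite{HJS}.

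Coons, Hollering and Paul \cite{CHP} introduced the face $\cim_{n,k}$ of $\cim_n$ spanned by the DAGs of in-degree at most $k$. They identified $\cim_{n,1}$ with the forest polytope. For $k=2$ they proved that every connected graph gives a facet, as does every tree without vertices of degree two, and they found four further families. Altogether these are $2^{O(n^2)}$ facets, with coefficients in $\{-1,0,1,2\}$. They expected ever more types of facets to appear as $n$ grows.

We strengthen these results in two ways. First, we prove necessary and sufficient facet criteria, for every $k\ge2$, for three families of inequalities. These are the specific inequalities, the inequalities of submodular functions whose increments are attained on $k$ elements, and a family indexed by trees. Every facet of $\cim_{n,2}$ found in \cite{CHP} is a special case, including the one found there by computer on five nodes. The first two criteria give new facets already for $k=2$. They also yield the complete list of facets with right-hand side $0$ or $1$, for all $n$ and $k\ge2$, and hence for $\cim_n$ as well.

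Second, we confirm the expectation of \cite{CHP} in a strong form. For each $k\ge2$, every $0/1$-polytope is affinely isomorphic to a face of some $\cim_{n,k}$. Billera and Sarangarajan \cite{BS} proved the corresponding statement for asymmetric traveling salesman polytopes. Our construction can control almost all of the $d=\Theta(n^{k+1})$ coordinates using only $o(n)$ auxiliary nodes. As a consequence, for fixed $k$, the largest facet coefficient $\Delta(n,k)$ and the number of facets $f(n,k)$ satisfy
\[
\log\Delta(n,k)=\tfrac12\,d\log n+O(d\log\log n),\qquad
\log f(n,k)=d\log n+O(d\log\log n).
\]
For instance, $\cim_{n,2}$ needs coefficients of size $n^{(1/12+o(1))n^3}$ and has $n^{(1/6+o(1))n^3}$ facets. The lower bounds combine our construction with the matrices of Alon and V\~u \cite{AV} and with an idea of Castillo and Ferroni \cite{CF}, respectively.

Section~\ref{sec:prelim} fixes notation and gives a facet test. Sections~\ref{sec:anti}, \ref{sec:sub} and \ref{sec:trees} treat antichains, submodular functions and trees. Section~\ref{sec:faces} contains the universality theorem, and Section~\ref{sec:size} derives the two estimates. We close with some questions that remain open.

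\section{Preliminaries}\label{sec:prelim}

\subsection{Degree-Bounded CIM Polytopes}
Throughout, $k\ge2$ and $n\ge k+1$. We abbreviate $P\cup\{v\}$ and $P\setminus\{v\}$ to $P+v$ and $P-v$. Let $\dags$ be the set of DAGs on $[n]$ with in-degree at most $k$, and let $\cl$ be the set of subsets of $[n]$ of size at most $k+1$. For $S\in\cl$ with $|S|\ge2$, put $\bc_\cg(S)=1$ if $S-v\subseteq\pa_\cg(v)$ for some $v\in S$, and $\bc_\cg(S)=0$ otherwise. By acyclicity there is at most one such $v$. The polytope
\[
\cim_{n,k}=\conv(\bc_\cg:\cg\in\dags)\subset\rr^d,\qquad d=\sum_{i=2}^{k+1}\binom ni,
\]
is full-dimensional \cite[Section 3]{CHP}, and $\cim_{n,n-1}=\cim_n$. Each facet has a unique \emph{primitive} inequality $\ba\cdot\bx\le a_0$, in which the entries of $\ba$ are integers with greatest common divisor $1$. The empty DAG $\ce$ has imset $0$, so $a_0$ is a nonnegative integer. A DAG is \emph{tight} for an inequality if its imset attains equality.

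A \emph{family} is a pair $(v|P)$ with $v\notin P$ and $|P|\le k$. A DAG \emph{uses} it if $\pa(v)=P$. As in \cite{CHP}, $\cg[v\leftarrow P]$ denotes $\cg$ with the parent set of $v$ changed to $P$. This is acyclic whenever $v$ is a sink of $\cg$.

\subsection{Inequalities as Set Functions}
We use the parametrization of \cite{CHS}. All set functions vanish at $\emptyset$. For $h:\cl\to\rr$ put
\[
h(v|P)=h(P+v)-h(P),\qquad h(\cg)=\sum_{v\in[n]}h(v|\pa_\cg(v)).
\]
Define $\mu_h$ by $h(S)=\sum_{R\subseteq S}\mu_h(R)$. Then $h(v|P)=\sum_{R\subseteq P}\mu_h(R+v)$, and hence
\begin{equation}\label{eq:mobius}
h(\cg)=\sum_{v\in[n]}h(\{v\})+\sum_{|S|\ge2}\mu_h(S)\,\bc_\cg(S).
\end{equation}
So the maps $\cg\mapsto h(\cg)$ are exactly the affine functions of $\bc_\cg$. Such a map is constant if and only if $h$ is \emph{modular}, that is, $h(S)=\sum_{v\in S}h(\{v\})$ for all $S$.

\begin{lemma}\label{lem:test}
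Let $h$ be nonmodular, and suppose that $h(\cg)\ge b$ is valid on $\dags$ and has a tight DAG. It defines a facet if and only if every $g:\cl\to\rr$ for which $g(\cg)$ is constant on the tight DAGs is a multiple of $h$ plus a modular function.
\end{lemma}

\begin{proof}
A nonempty proper face of a full-dimensional polytope is a facet exactly when the linear functionals constant on it form a line. Now apply \eqref{eq:mobius}.
\end{proof}

\section{Facets from Antichains}\label{sec:anti}

Let $\cc\subseteq\cl\setminus\{\emptyset\}$ be a nonempty antichain. Put $U=\{u:\{u\}\in\cc\}$, and let $\cc'$ consist of the members of $\cc$ of size at least two. These are disjoint from $U$. Let $\cu$ be the collection of sets in $\cl$ that contain a member of $\cc$, and let $h_\cc$ be its indicator function. By inclusion--exclusion and \eqref{eq:mobius}, the inequality $h_\cc(\cg)\ge0$ reads
\begin{equation}\label{eq:specific}
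\sum_{\substack{\mathcal D\subseteq\cc\\ 2\le|\bigcup\mathcal D|\le k+1}}(-1)^{|\mathcal D|}\,x_{\bigcup\mathcal D}\le|U|.
\end{equation}
This is the specific inequality of \cite{SV}, restricted to $\cim_{n,k}$. Call $\cc$ \emph{linked} if the graph on $\cc$ that joins $C$ to $C'$ when $|C\cup C'|\le k+1$ is connected.

\begin{example}\label{ex:graphs}
Let $k=2$. A linked antichain with $U=\emptyset$ is a single triple or the edge set of a connected graph $G$. The first gives $x_{ijl}\ge0$, and the second gives the path inequality of \cite[Theorem 4.6]{CHP}.

Now let $\cc'=E(G)$ and $U\ne\emptyset$. Proposition 6.5 of \cite{CHP} is the case where $|U|=1$ and $G$ is connected and contains a triangle. Theorem 6.7 there is the case where $|U|\ge2$ and $G$ is complete on at least three vertices. The next theorem gives a facet for every $U\neq\emptyset$ and every $G$ whose edges do not all share a vertex. A small new instance is $x_{125}+x_{345}-x_{12}-x_{34}\le1$.
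\end{example}

\begin{theorem}\label{thm:anti}
The inequality \eqref{eq:specific} is valid on $\cim_{n,k}$. It defines a facet if and only if one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $U=\emptyset$ and $\cc$ is linked.
\item $U\ne\emptyset$, $\cc'\ne\emptyset$, all members of $\cc'$ have size at most $k$, and $\bigcap\cc'=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Validity:} The function $h=h_\cc$ is monotone, so $h(v|P)\ge0$ for every family. Call a family \emph{free} if $h(v|P)=0$. A DAG is tight exactly when it uses only free families.

\textbf{Facet-defining:} Assume (a) or (b). For $C\in\cc'$ the coefficient of $x_C$ in \eqref{eq:specific} is $-1$, so $h$ is nonmodular. Let $g$ be constant on the tight DAGs. We claim that, for each $v$, the value $g(v|P)$ is the same for all free families $(v|P)$.

In case (a), compare the tight DAGs $\ce$ and $\ce[v\leftarrow P]$. In case (b), for $C\in\cc'$ let $\cb_C$ be the DAG in which every node of $U$ has parent set $C$ and all other nodes are sources. It is tight. Choose $C\in\cc'$ with $v\notin C$. Then $v$ is a sink of $\cb_C$, and we compare $\cb_C$ with the tight DAG $\cb_C[v\leftarrow P]$. This proves the claim.

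After subtracting a modular function, $g(v|P)=0$ for every free family. Thus $g$ vanishes outside $\cu$ and is constant on the supersets of each member of $\cc$. In case (b) every member of $\cc$ is joined to each singleton member, so $\cc$ is linked in both cases. Hence $g$ is constant on $\cu$, and Lemma~\ref{lem:test} applies.

\textbf{Necessity:} Suppose that $U=\emptyset$ and that $\cc$ is not linked. Let $\cc_1$ be one component. Then $h=h_{\cc_1}+h_{\cc\setminus\cc_1}$, so $h_{\cc_1}(\cg)=0$ for all tight $\cg$. The functions $h$ and $h_{\cc_1}$ vanish on singletons and are not proportional, so we do not have a facet.

Now suppose that $U\ne\emptyset$ and that \eqref{eq:specific} defines a facet $F$. Then $0\notin F$. In a tight DAG, each node of $U$ has a parent set in $\cu$. Applying this to the first node of $U$ in a topological order shows that $\cc'\ne\emptyset$. If $C\in\cc'$ had size $k+1$, no family $(v|C-v)$ would be free. Then $F$ would span the hyperplane $x_C=0$ and contain $0$, which is false.

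Finally, suppose that $z\in\bigcap\cc'$. In a tight DAG every node of $U$ has a parent in $U+z$. So all of $U$ descends from $z$, and $z$ has no parent in $U$. Let $g$ be the indicator function of the sets that meet $U$ and avoid $z$. Then $g(v|P)\ne0$ only if $v=z$ and $P$ meets $U$, or $v\in U$ and $P$ avoids $U+z$. Thus $g(\cg)=0$ for all tight $\cg$. For $u\in U$, however, $\mu_g(\{u,z\})=-1$ and $\mu_h(\{u,z\})=0$. This contradicts Lemma~\ref{lem:test}.
\end{proof}

\section{Facets from Submodular Functions}\label{sec:sub}

A function $h:2^{[n]}\to\rr$ is \emph{submodular} if $h(v|A)\ge h(v|B)$ whenever $A\subseteq B$ and $v\notin B$. It is \emph{extreme} if it is nonmodular and, in every decomposition $h=h_1+h_2$ into submodular functions, $h_1$ is a multiple of $h$ plus a modular function. Note that in any such decomposition
\begin{equation}\label{eq:inherit}
A\subseteq B\text{ and }h(v|A)=h(v|B)\quad\Longrightarrow\quad h_1(v|A)=h_1(v|B).
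\end{equation}
For $v\notin A$, a \emph{witness} for $(v,A)$ is a set $P\subseteq A$ with $|P|\le k$ and $h(v|P)=h(v|A)$. We call $h$ \emph{$k$-determined} if every $(v,A)$ has a witness. For $k=n-1$ this is automatic, and in that case the following result is due to \cite{CHS}.

\begin{theorem}\label{thm:sub}
Let $h$ be submodular and $k$-determined. The inequality $h(\cg)\ge h([n])$ is valid on $\cim_{n,k}$, and it defines a facet if and only if $h$ is extreme.
\end{theorem}

\begin{proof}
\textbf{Validity:} Let $A_v$ be the set of predecessors of $v$ in a topological order of $\cg$. Then $h(\cg)\ge\sum_vh(v|A_v)=h([n])$. Moreover, given any order of $[n]$, we obtain a tight DAG by choosing a witness for each $(v,A_v)$ as the parent set of $v$.

\textbf{Facet-defining:} Let $h$ be extreme. Its restriction to $\cl$ is nonmodular, since otherwise the witnesses would give $h(v|A)=h(\{v\})$ for all $(v,A)$. Let $g$ be constant on the tight DAGs. Exchanging one witness for another shows that $g(v|P)$ has the same value $\gamma(v,A)$ for all witnesses $P$ of $(v,A)$. The sum $\sum_v\gamma(v,A_v)$ does not depend on the order of $[n]$.

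Define $\tilde g(A)=\sum_{v\in A}\gamma(v,A_v)$, using an order that begins with $A$. This is well defined, because two orders of $A$ can be completed in the same way. We have $\tilde g(v|A)=\gamma(v,A)$. A set of size at most $k$ is its own witness, so $\tilde g$ extends $g$. If $A\subseteq B$ and $h(v|A)=h(v|B)$, then a witness for $(v,A)$ is one for $(v,B)$, and so $\tilde g(v|A)=\tilde g(v|B)$. Hence $h\pm\varepsilon\tilde g$ are submodular for small $\varepsilon>0$. By extremality, $\tilde g$ is a multiple of $h$ plus a modular function, and Lemma~\ref{lem:test} applies.

\textbf{Necessity:} Suppose that the inequality defines a facet. Then $h$ is nonmodular. If $h=h_1+h_2$ with submodular summands, every DAG tight for $h$ is tight for $h_1$. So $h_1$ agrees on $\cl$ with a multiple of $h$ plus a modular function. Applying \eqref{eq:inherit} to witnesses extends this identity to $2^{[n]}$.
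\end{proof}

\begin{corollary}\label{cor:matroid}
Consider a connected matroid on $C\subseteq[n]$, where $|C|\ge2$, with rank function $r$ and no circuit of size greater than $k+1$. Then
\[
-\sum_{S\subseteq C,\ 2\le|S|\le k+1}\mu_r(S)\,x_S\le|C|-r(C)
\]
defines a facet of $\cim_{n,k}$.
\end{corollary}

\begin{proof}
Let $h(S)=r(S\cap C)$. If $v$ lies in a circuit $D\subseteq A+v$, then $D-v$ is a witness for $(v,A)$. Otherwise $\emptyset$ is a witness.

Extremality of $h$ is known \cite{Ng,St}, and we recall the reason. Let $h=h_1+h_2$ with submodular summands, normalized so that $h_1$ vanishes on singletons. By \eqref{eq:inherit}, $h_1(v|A)$ equals $\gamma_v:=h_1(v|[n]-v)$ in the first case above, and $0$ in the second. So $h_1(D)=\gamma_v$ for each element $v$ of a circuit $D$. Any two elements of $C$ share a circuit, so these numbers have a common value $\gamma$. Thus $h_1(S)=\gamma\,(|S\cap C|-h(S))$.
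\end{proof}

\begin{example}
Let $k=2$, and partition $C$ into one class or at least three classes. The matroid of rank $1$ or $2$, respectively, with these parallel classes gives the facet
\[
\sum_{ij\text{ in one class}}x_{ij}-\sum_{ijl\text{ in one class}}x_{ijl}+\sum_{ijl\text{ in three classes}}x_{ijl}\le|C|-r(C).
\]
A single class gives \cite[Theorem 6.3]{CHP}, and one class together with singletons gives \cite[Theorem 6.6]{CHP}. The partition into singletons gives $\sum x_{ijl}\le|C|-2$. The partition $1|25|34$ gives the facet found computationally in \cite[Section 7]{CHP}.
\end{example}

We now show that no other facets have right-hand side at most $1$. The use of monotone functions in the proof follows the treatment of the cyclic relaxation in \cite{SH}.

\begin{theorem}\label{thm:rhs}
The primitive facet-defining inequalities of $\cim_{n,k}$ with right-hand side $0$ are exactly those of Theorem~\ref{thm:anti}\textup{(a)}. Those with right-hand side $1$ are exactly the inequalities of Theorem~\ref{thm:anti}\textup{(b)} with $|U|=1$ and the bounds $x_W\le1$ with $2\le|W|\le k+1$.
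\end{theorem}

\begin{proof}
Each listed inequality has a coefficient $\pm1$ and so is primitive. The bound $x_W\le1$ is Corollary~\ref{cor:matroid} for the matroid on $W$ whose only circuit is $W$.

For the converse, first note that a facet defined by $h(\cg)\ge0$ with $h$ monotone is defined by a specific inequality. Indeed, $h$ is a positive combination of indicator functions of its upper level sets. These have the form $h_\cc$. The corresponding affine functions all vanish on the facet, and at least one of them is not identically zero.

Let $\ba\cdot\bx\le a_0$ be primitive and facet-defining, and put $g(S)=\sum_{R\subseteq S,\,|R|\ge2}a_R$. Then $g(\cg)=\ba\cdot\bc_\cg$, and $g(v|P)=g(\ce[v\leftarrow P])$ is an integer not exceeding $a_0$. If $a_0=0$, then $-g$ is monotone and we are done.

Let $a_0=1$, and let $W$ be the nonempty set of nodes $v$ with $g(v|P)=1$ for some $P$. If $W=\{u\}$, then $h(S)=|S\cap\{u\}|-g(S)$ is monotone and $h(\cg)=1-g(\cg)$, so we are done again. Suppose that $|W|\ge2$. Two families of value $1$ with distinct children must form a directed cycle, since otherwise they would form a DAG of value $2$. Hence $W\subseteq P+v$ whenever $g(v|P)=1$. Every tight DAG uses such a family, so the facet lies in the hyperplane $x_W=1$.
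\end{proof}

\section{Facets from Trees}\label{sec:trees}

Let $T$ be a tree with at least one edge and with vertices in $[n]$. Regard the other nodes as isolated, and write $N(v)$ for the neighborhood of $v$ in $T$. Put $\cn=\bigcup_v\binom{N(v)}{k+1}$. For $k=2$, the inequality below is the outer inequality of \cite[Theorem 5.2]{CHP}.

\begin{theorem}\label{thm:tree}
The inequality
\begin{equation}\label{eq:tree}
\sum_{ij\in E(T)}x_{ij}+\sum_{S\in\cn}x_S\le|E(T)|
\end{equation}
is valid on $\cim_{n,k}$. It defines a facet if and only if every vertex of $T$ is a leaf or has degree at least $k+1$.
\end{theorem}

\begin{proof}
\textbf{Validity:} A node $v$ with parent set $P$ contributes $1$ to the left-hand side if $P+v\in\cn$, in which case $P\cap N(v)=\emptyset$. Otherwise it contributes $|P\cap N(v)|$. Fix a topological order. If $v$ has $a\ge1$ earlier neighbors in $T$, it contributes at most $\min(a,k)$. Assign to $v$ the edges to its $\min(a,k)$ earliest neighbors.

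If $v$ has no earlier neighbor and contributes $1$, then $P+v\subseteq N(w)$ for some $w$, and $|P|=k$. Assign the edge $vw$ to $v$. Here $w$ is later than $v$, and $v$ is not among the $k$ earliest neighbors of $w$. So no edge is assigned twice, which proves \eqref{eq:tree}. In particular, every DAG in $\dags$ whose skeleton contains $T$ is tight.

\textbf{Facet-defining:} Let $\sum_Sb_Sx_S$ be constant on the tight DAGs. We show by induction on $|S|$ that $b_S=0$ for $S\notin E(T)\cup\cn$.

Suppose first that $S=B+v$ with $B\subseteq N(v)$, so that $|B|\ge2$. Orient $T$ away from $v$, and then reverse the edges between $v$ and $B$. Both DAGs are tight. The reversal adds to the imset exactly the sets $B'+v$ with $B'\subseteq B$ and $|B'|\ge2$. By induction, $b_S=0$.

For any other $S$, order its elements, and let $v$ be the last one. Orient the edges of $T$ inside $S$ by this order, and orient the edges leaving $S$ outward. Each element of $S$ has at most one neighbor in each component of $T-S$. Root each component at a vertex with the most neighbors in $S$, and orient it away from the root. A root has in-degree at most $k$ because $S\notin\cn$. Every other vertex outside $S$ has in-degree at most $1+\lfloor(k+1)/2\rfloor\le k$. So this DAG is tight.

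The parent set $B=N(v)\cap S$ of $v$ is a proper subset of $S-v$. Enlarging it to $S-v$ gives another tight DAG. This adds to the imset the sets $R\subseteq S$ with $v\in R$ and $R\not\subseteq B+v$. None of them lies in $E(T)\cup\cn$, so induction again gives $b_S=0$.

Now let $S\in\binom{N(w)}{k+1}$ and $v\in S$. Orient $T$ away from $w$, reverse the edges between $w$ and $S-v$, and replace the parent set of $v$ by $S-v$. Among the coordinates in $E(T)\cup\cn$, the resulting DAG has lost $vw$ and gained $S$. It is therefore tight, and $b_S=b_{vw}$. Under the degree assumption, any two neighbors of $w$ lie in a common such $S$. Since $T$ is connected, $b$ is constant on $E(T)\cup\cn$. Hence \eqref{eq:tree} defines a facet.

\textbf{Necessity:} If $2\le\deg w\le k$, split $T$ into two subtrees that each have an edge and meet only in $w$. Their inequalities have disjoint supports and sum to \eqref{eq:tree}, which is therefore not facet-defining.
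\end{proof}

\begin{example}
For $\cim_{4,2}$, Theorem~\ref{thm:anti} gives $64$ facets of type (a) and $4$ of type (b). Corollary~\ref{cor:matroid} gives $22$, and the stars with three leaves give $4$ more. This accounts for the $94$ facets computed in \cite{CHP}.
\end{example}

\section{A Face of $\cim_{n,k}$ for Each Branching Program}\label{sec:faces}

An imset does not in general reveal which element of a set is the child. We first find large faces on which it does.

\begin{lemma}\label{lem:families}
Let $\cf$ be a set of families $(v|P)$ with $|P|=k$. Suppose that the $k$-subsets of $[n]$ can be linearly ordered so that $P$ is the largest $k$-subset of $P+v$ for every $(v|P)\in\cf$. Then the DAGs in which each node is a source or uses a family of $\cf$ give exactly the vertices of a face of $\cim_{n,k}$. Sending each of them to the indicator vector in $\rr^\cf$ of the families it uses defines an affine isomorphism on this face.
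\end{lemma}

\begin{proof}
Put $h(S)=|S|-1$ for $1\le|S|<k$. On the $k$-sets, let $h$ take values greater than $k$ that increase strictly with the order. On a $(k+1)$-set $S$, let $h(S)$ be the maximum of $h$ over the $k$-subsets of $S$ if $S=P+v$ for some $(v|P)\in\cf$, and one more than this maximum otherwise. Then $h(v|P)\ge0$, with equality exactly when $P=\emptyset$ or $(v|P)\in\cf$. So $h(\cg)\ge0$ defines the required face. On it, $x_{P+v}$ indicates the use of $(v|P)\in\cf$, because $P+v$ determines $P$. Conversely, the imset is linear in these indicators.
\end{proof}

\begin{definition}
A \emph{branching program} on finitely many variables with finite ranges is an acyclic directed multigraph, whose vertices are called \emph{states}. It has an initial state $\start$ and two terminal states $\acc$ and $\rej$. Each nonterminal state reads one variable and has one successor for each of its values. An assignment is \emph{accepted} if it leads from $\start$ to $\acc$. The \emph{size} is the number of states plus the sum of the cardinalities of the ranges.
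\end{definition}

Fix integers $K\ge k+1$ and $t\ge1$. Our variables will include bits $\xi=(\xi_1,\dots,\xi_t)$ and an \emph{address}, which consists of $I_0,\dots,I_k\in[K]$ and $\sigma_1,\dots,\sigma_k\in[t]$. There may be further variables. An address is \emph{valid} if $I_0<\dots<I_k$. There are $q=\binom K{k+1}t^k$ valid addresses. By the combinatorial number system, they are numbered $0,\dots,q-1$ by
\begin{equation}\label{eq:address}
j=t^k\sum_{l=0}^k\binom{I_l-1}{l+1}+\sum_{l=1}^k(\sigma_l-1)t^{l-1}.
\end{equation}
For an assignment $z$, let $\chi(z)$ be the $0/1$ vector that records, for each variable $X$ and value $\nu$, whether $X=\nu$. Let $\be_j\otimes\xi\in(\rr^t)^q$ have block $j$ equal to $\xi$ and all other blocks zero. For a set $Z$ of assignments with valid addresses, define
\[
Q(Z)=\conv\bigl((\be_{j(z)}\otimes\xi(z),\ \chi(z)):z\in Z\bigr).
\]

\begin{theorem}\label{thm:universal}
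For each $k\ge2$ there is a constant $C_k$ with the following property. Let $Z$ be the set accepted by a branching program of size $s$, and suppose that all its members have valid addresses. Then $Q(Z)$ is affinely isomorphic to a face of $\cim_{n,k}$ for all $n\ge Kt+C_ks$.
\end{theorem}

The proof uses nodes called switches. A switch has one possible parent set for each value of some variable, and all the wrong choices close a directed cycle. Some switches run the program. The others control a grid of $Kt$ nodes, whose $(k+1)$-subsets supply the $qt$ block coordinates.

\begin{proof}
By prepending idle states, which at most doubles the size, we may assume that every variable is read by some state and that $\start$ is nonterminal.

\textbf{Nodes:} Take a \emph{grid node} $(I,i)$ for each row $I\in[K]$ and column $i\in[t]$, with columns read modulo $t$. Take a \emph{value node} $\langle X=\nu\rangle$ for each variable and value. Each \emph{switch} reads one variable and has one \emph{target} node for each value. The switches are the nonterminal states, whose targets are their successors, and the following nodes for each $i\in[t]$.
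\[
\begin{array}{l|c|l}
\text{switch}&\text{reads}&\text{target}\\ \hline
\alpha_i&\xi_i&\beta_i\text{ if }\xi_i=0,\text{ and }\acc\text{ otherwise}\\
\beta_i&\sigma_1&\gamma_{0,\,i+\sigma_1}\\
\gamma_{l,i}\quad(0\le l\le k)&I_l&(I_l,i)\\
\delta_{l,i}\quad(2\le l\le k)&\sigma_l&\acc\text{ if }\sigma_l=i,\text{ and }o_{2t}\text{ otherwise}
\end{array}
\]
List the switches as $w_1,\dots,w_p$, with $w_i=\alpha_i$ and $w_{t+i}=\beta_i$ for $i\in[t]$, and $w_{2t+1}=\gamma_{0,1}$. Take \emph{chain nodes} $o_0,\dots,o_p$. Write $\omega=o_p$, and let $\delta_{1,i}$ be another name for $o_{t+i-1}$. Finally, take nodes $\acc$, $\rej$ and $*$, and a set $D$ of $k-2$ further nodes. As $t\le s$, this makes at most $Kt+C_ks$ nodes. Any other nodes will be isolated.

\textbf{Families:} Write $(v|u,u')$ for $(v|\{u,u'\}\cup D)$. Let $\cf$ consist of the following families.
\begin{enumerate}[label=\textbf{(F\arabic*)}]
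\item $(w\,|\,u,\langle X=\nu\rangle)$, where the switch $w$ reads $X$ and has target $u$ for the value $\nu$.
\item $((I,i)\,|\,\delta_{l,i},\langle I_l=I\rangle)$, for every grid node $(I,i)$ and $1\le l\le k$.
\item $(v|S-v)$, where $S$ consists of $k+1$ grid nodes in distinct rows and $v$ is the one with the smallest row index.
\item $(o_r|o_{r-1},w_r)$ for $r\in[p]$, the family $(\rej|\start,*)$, and $(u|\omega,*)$ for every grid node or value node $u$.
\end{enumerate}
Number the nodes in this order: the $\alpha_i$, the $\beta_i$, the $\gamma_{l,i}$, the grid row by row, the $\delta_{l,i}$ with $l\ge2$, the nonterminal states in topological order, and all remaining nodes. In (F1)--(F3), the child has a smaller number than each parent. Order the $k$-sets by the sums of their numbers, breaking ties arbitrarily, and then move the parent sets of (F4) to the top.

To apply Lemma~\ref{lem:families}, it remains to check that a parent set from (F4) lies in $P+v$, with $(v|P)\in\cf$, only if it equals $P$. For the two parent sets containing $*$ this is immediate, since $*$ occurs only in (F4). The others contain a pair $\{o_{r-1},w_r\}$. Apart from the families of chain nodes, where the claim is clear, a chain node and a switch occur together only as a pair $\{o_{2t},\delta_{l,i}\}$ with $l\ge2$, and $\delta_{l,i}\ne w_{2t+1}$. So the lemma gives a face whose coordinates are the indicators of the families in $\cf$.

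\textbf{Cutting out the face:} We pass to a smaller face five times, each time by imposing equality in an inequality that is valid on the previous face. Call a node $u$ \emph{late} if it uses $(u|\omega,*)$. An ancestor of $\omega$ cannot be late.

\emph{Step 1.} Each node uses at most one family of $\cf$. Impose equality for all switches, for $\rej$, and for $o_1,\dots,o_p$. Every switch is now an ancestor of $\omega$.

\emph{Step 2.} Each variable has a value node that is a parent of a switch, and so is not late. Require exactly one such value node per variable. This defines an assignment $z$, and each switch uses the family prescribed by $z$. If $z$ were rejected, its computation would give a directed path from $\rej$ to $\start$, and the arc $\start\to\rej$ would close a cycle. Hence $z\in Z$. From now on, variables stand for their values under $z$.

\emph{Step 3.} The nodes in the $k+1$ distinct rows $I_0,\dots,I_k$ are parents of the $\gamma_{l,i}$, so they are ancestors of $\omega$. Thus at most $(K-k-1)t$ grid nodes are late. Impose equality, which makes all nodes of the other rows late.

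\emph{Step 4.} The parents of nodes in rows $I_0,\dots,I_k$ are not late. So the family (F2) with indices $I,i,l$ can be used only if $I=I_l$, and at most $kt$ such families are used. Impose equality. Then $\delta_{l,i}$ is a parent of $(I_l,i)$ for all $l\ge1$ and all $i$.

\emph{Step 5.} Only the parents of the nodes $v_i=(I_0,i+\sigma_1)$ remain undetermined. Each $v_i$ is a source or uses a family (F3). In the latter case its parents are not late, so it has one in each of the rows $I_1,\dots,I_k$. There is a path
\[
v_i\to\gamma_{0,\,i+\sigma_1}\to\beta_i\to o_{t+i},
\]
and if $\xi_i=0$ there is also a path $\beta_i\to\alpha_i\to o_i$. For $l\ge2$ and $i'\ne\sigma_l$, the node $(I_l,i')$ descends from $o_{2t}$, and hence from $v_i$. The node $(I_1,i')$ is a child of $o_{t+i'-1}$, so it descends from $v_i$ if $i'>i$ or $\xi_i=0$. Consequently a nonempty parent set of $v_i$ has the form
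\[
R+(I_1,i')\quad\text{with }1\le i'\le i\xi_i,\qquad\text{where }R=\{(I_l,\sigma_l):2\le l\le k\}.
\]
Give each family (F3) as its weight the column, taken in $[t]$, of its parent with the smallest row index. The total weight used is at most $\sum_ii\xi_i$. This is a linear inequality, because $\xi_i$ indicates that $\langle\xi_i=0\rangle$ is late. Impose equality. Then $v_i$ has parent set $R+(I_1,i)$ if $\xi_i=1$, and is a source otherwise. The whole digraph is now determined by $z$, and we call it $\cg_z$.

\textbf{Acyclicity:} Conversely, let $z\in Z$. The digraph $\cg_z$ satisfies all the imposed equations, and the following list is a topological order of it.
\begin{enumerate}
\item All sources, then the $\delta_{l,\sigma_l}$ with $l\ge2$, then $R$.
\item The nodes $\gamma_{0,\,i+\sigma_1}$ and $\beta_i$ for each $i$ with $\xi_i=0$, then $\alpha_1,\dots,\alpha_t,o_1,\dots,o_t$.
\item For $i=1,\dots,t$ in turn: the node $(I_1,i)$; then $v_i,\gamma_{0,\,i+\sigma_1},\beta_i$ if $\xi_i=1$; then $o_{t+i}$.
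\item The remaining $\delta_{l,i}$, the rest of the rows $I_2,\dots,I_k$, and the $\gamma_{l,i}$ with $l\ge1$.
\item The nonterminal states on the accepting path in reverse order, then $\rej$, then the other nonterminal states in reverse topological order.
\item The nodes $o_{2t+1},\dots,o_p$, then the late nodes.
\end{enumerate}
So the vertices of the final face correspond exactly to the $\cg_z$ with $z\in Z$.

\textbf{Coordinates:} The map that sends a valid address and an index $i\in[t]$ to $(v_i\,|\,R+(I_1,i))$ is a bijection onto the families (F3). Indeed, the rows determine $I_0,\dots,I_k$, and the columns determine $i$ and $\sigma_1,\dots,\sigma_k$. Under this bijection, the (F3) coordinates of $\cg_z$ form $\be_j\otimes\xi$. The indicators of lateness of the value nodes form $\mathbf 1-\chi(z)$.

All other coordinates are affine in $\chi(z)$. Those of type (F1) and (F2) are entries of $\chi(z)$. The indicator of lateness of $(I,i)$ is $1-\sum_l\chi(z)_{I_l=I}$. The remaining coordinates equal $1$. The face is therefore affinely isomorphic to $Q(Z)$.
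\end{proof}

\begin{corollary}\label{cor:universal}
Fix $k\ge2$. Every $0/1$-polytope in $\rr^m$ with $N$ vertices is affinely isomorphic to a face of $\cim_{n,k}$ for some $n=O(mN)$.
\end{corollary}

\begin{proof}
Take $K=k+1$ and $t=1$, so that there is only one valid address. Require this address and $\xi_1=0$. Add $m$ bits, and test whether they form a vertex by a decision tree with $O(mN)$ states.
\end{proof}

\section{Large Coefficients and Many Facets}\label{sec:size}

Let $\Delta(n,k)$ be the maximum of $\|\ba\|_\infty$ over the primitive facet-defining inequalities $\ba\cdot\bx\le a_0$ of $\cim_{n,k}$, and let $f(n,k)$ be the number of facets. We need the following result.

\begin{theorem}[{\cite{AV}; see also \cite[Section 5]{Zi}}]\label{thm:AV}
There is a constant $c_0>0$ such that, for all large $m$, some invertible $0/1$ matrix of order $m$ has an entry of absolute value at least $(c_0m)^{m/2}$ in its inverse.
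\end{theorem}

\begin{theorem}\label{thm:size}
For each $k\ge2$ there are constants $c,C>0$ such that, for all large $n$ and $d=\dim\cim_{n,k}$,
\[
\Bigl(\frac{cn}{\log^3n}\Bigr)^{d/2}\le\Delta(n,k)\le(Cn)^{d/2}
\qquad\text{and}\qquad
\Bigl(\frac{cn}{\log^3n}\Bigr)^{d}\le f(n,k)\le(Cn)^{d}.
\]
\end{theorem}

\begin{proof}
All constants may depend on $k$.

\textbf{Upper bounds:} A vertex has at most $2^kn$ nonzero coordinates. A facet has an integer normal whose entries are minors of a matrix of $d-1$ differences of vertices. Hadamard's inequality thus gives $\Delta(n,k)\le(2^{k+1}n)^{(d-1)/2}$.

For $f$ we use a volume argument in the manner of B\'ar\'any (see \cite{KRSZ}). The polytope lies in the simplex $\{\bx\ge0:\sum_Sx_S\le2^kn\}$, of volume $(2^kn)^d/d!$. The pyramids from a fixed vertex over the facets that miss it have disjoint interiors, and each has volume at least $1/d!$. Every facet misses one of $d+1$ fixed affinely independent vertices. Hence $f(n,k)\le(d+1)(2^kn)^d$.

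\textbf{Parameters:} Put $t=\lfloor n/\log^3n\rfloor$. Both programs below have size $O(t\log^2n)$, uniformly for $K\le n/t$. So Theorem~\ref{thm:universal} applies with $K=\lfloor(n-Bn/\log n)/t\rfloor$, for a large constant $B$. Then $K\sim\log^3n$, and
\begin{equation}\label{eq:qt}
qt=\binom K{k+1}t^{k+1}=\bigl(1-O(1/\log n)\bigr)\,d.
\end{equation}
Since $t^{d/\log n}\le e^d$, replacing an exponent $qt$ or $(q-1)t$ by $d$ in the bounds below only changes the constant in the base.

Two standard remarks bound the sizes of the programs. First, tests can be combined by conjunction or disjunction at additive cost, and validity of the address takes $O(K)$ states. Second, suppose that a sum has $p$ integer terms, each depending on one variable, and that its absolute value is at most $n^{O(1)}$. Then its vanishing can be tested with $O(p\log^2n)$ states. By Chebyshev's estimate it suffices to test it modulo each prime up to $O(\log n)$, and for each prime one only stores the running residue.

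Finally, viewed as functions on $Z$, the affine functions on $Q(Z)$ are exactly those of the form
\begin{equation}\label{eq:affine}
\psi(z)=\mathbf w_j\cdot\xi+\sum_X\psi_X(X).
\end{equation}
Here $\mathbf w_0,\dots,\mathbf w_{q-1}\in\rr^t$, the sum is over the variables other than the $\xi_i$, and each $\psi_X$ is an arbitrary function.

\textbf{Large coefficients:} Put $L=\lceil\log_2q\rceil$ and $m=t-3L-3$. Take a matrix $A$ of order $m$ from Theorem~\ref{thm:AV}, whose inverse has its large entry $\pm M$, with $M>0$, in column $b$. As $L=O(\log n)$, we have $M\ge(c_1t)^{t/2}$ for some $c_1>0$. The kernel of the $0/1$ matrix $(A\mid\be_b)$ is spanned by $(A^{-1}\be_b,-1)$.

Given any set of columns, append a zero column, and then a row with ones in the chosen columns and in the new one. The kernel remains a line, and its generator acquires as a new entry the negative of the sum of the chosen entries. Two such steps append $\mp M$ and $1$. Once $-2^l$ and $2^l$ are present, three steps append $2^l$, $-2^{l+1}$ and $2^{l+1}$. After $3L+2$ steps we have rows $\mathbf u_1,\dots,\mathbf u_{t-1}\in\{0,1\}^t$. Their common kernel is spanned by a vector $\kappa$ that has $M,1,2,\dots,2^L$ among its entries.

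Let $\eta$ be a unit vector with $\kappa\cdot\eta=1$. For $0\le j<q$, let $\theta_j\in\{0,1\}^t$ select the entry $M$ and the powers of two in the binary expansion of $j$, using fixed positions. Thus $\kappa\cdot\theta_j=M+j$. Introduce further variables $\rho\in[t-1]$ and $y\in\{0,1\}$. Let $Z$ consist of the assignments with a valid address such that
\[
y=0\ \text{ and }\ \xi\in\{0,\mathbf u_\rho,\eta\},\qquad\text{or}\qquad y=1\ \text{ and }\ \xi=\theta_j.
\]
The test $\xi=\mathbf u_\rho$ takes $3t$ states: for each $i$, read $\rho$ and move to a state that checks the required value of $\xi_i$. By \eqref{eq:address}, the test $\xi=\theta_j$ consists of checking some fixed bits and one sum with $O(\log n)$ terms. So the program has the stated size, and we regard $Q(Z)$ as a face of $\cim_{n,k}$.

By \eqref{eq:affine}, the function
\[
\phi(z)=\frac{\kappa\cdot\xi}{M+j}-y
\]
is affine on $Q(Z)$. It equals $1/(M+j)$ when $\xi=\eta$, and vanishes on the rest of $Z$. Suppose that an affine function $\psi$ vanishes wherever $\phi$ does. The assignments with $\xi=0$ show that $\psi=\mathbf w_j\cdot\xi-\lambda y$ for some $\lambda$. Those with $\xi=\mathbf u_\rho$ show that each $\mathbf w_j$ is a multiple of $\kappa$. Those with $\xi=\theta_j$ then give $\psi=\lambda\phi$.

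The zero set of $\phi$ is a proper face of $Q(Z)$, so some facet of $\cim_{n,k}$ contains it without containing $Q(Z)$. Let $\ba\cdot\bx\le a_0$ be its primitive inequality. On $Q(Z)$ we have $a_0-\ba\cdot\bx=\lambda\phi$ with $\lambda>0$. Hence $\lambda/(M+j)$ is an integer for every $j$, and so
\[
\sum_{j=0}^{q-1}(-1)^j\binom{q-1}{j}\frac{\lambda}{M+j}=\frac{\lambda\,(q-1)!}{M(M+1)\cdots(M+q-1)}
\]
is a positive integer. It follows that $\lambda/M\ge(M/q)^{q-1}$. On the other hand, $\lambda/M$ is the difference of the values of $\ba\cdot\bx$ at two vertices, so it is at most $2^{k+1}n\|\ba\|_\infty$. Since $q\le n^{k+1}$, we obtain $\|\ba\|_\infty\ge(c_2t)^{(q-1)t/2}$ for some $c_2>0$. By \eqref{eq:qt}, this is the lower bound for $\Delta(n,k)$.

\textbf{Many facets:} Castillo and Ferroni \cite{CF} obtain a facet for each permutation by lifting the layers of a cube to quadratic heights, which they encode in a few extra bits. We apply their idea independently in all $q$ blocks. In place of $\rho$ and $y$, take bits $y_l,y_l',y_l''$ for $0\le l\le\lceil2\log_2t\rceil$, and put
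\[
\Lambda=\sum_l2^l(y_l-y_l'-y_l'').
\]
Let $Z$ now consist of the assignments with a valid address and $\Lambda=(\sum_i\xi_i)^2$. This is tested modulo small primes as above, squaring the stored residue once $\xi$ has been read. The size is $O(t\log^2n)$.

For any permutations $\pi_0,\dots,\pi_{q-1}$ of $[t]$, consider the affine function
\[
\phi_\pi(z)=\sum_{i=1}^t(2\pi_j(i)-1)\,\xi_i-\Lambda .
\]
A sum of $r$ distinct positive odd numbers is at least $r^2$. So $\phi_\pi\ge0$ on $Z$, with equality exactly when the support of $\xi$ is $\pi_j^{-1}([r])$ for some $0\le r\le t$. Distinct tuples $\pi$ therefore define distinct proper faces.

Suppose that an affine function $\psi$ vanishes on the face of $\pi$. Setting all bits to zero shows that $\psi$ is $\mathbf w_j\cdot\xi$ plus a linear form in the bits $y_l,y_l',y_l''$. Keep $\xi=0$, and let the nonzero bits be $\{y_l,y_l'\}$, $\{y_l,y_l''\}$ or $\{y_{l+1},y_l',y_l''\}$. These assignments lie on the face, and they force the linear form to be $-\lambda\Lambda$ for some $\lambda$. The supports $\pi_j^{-1}([r])$ then give $\mathbf w_j(i)=\lambda(2\pi_j(i)-1)$. Thus $\psi=\lambda\phi_\pi$, and the face is a facet of $Q(Z)$.

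Every facet of a face is its intersection with a facet of the ambient polytope. Hence $f(n,k)\ge(t!)^q\ge(t/e)^{qt}$, and \eqref{eq:qt} completes the proof.
\end{proof}

\section{Outlook}

Theorem~\ref{thm:rhs} describes all facets of $\cim_{n,k}$ with right-hand side at most $1$, and right-hand side $2$ is a natural next case. Corollary~\ref{cor:universal} and Theorem~\ref{thm:size} limit what can be expected of a full $\mathcal H$-representation. Already for $k=2$, it would restrict to one for every $0/1$-polytope. Moreover, antichains, trees and the matroids of Corollary~\ref{cor:matroid} account for only $2^{O(d)}$ facets, a vanishing proportion of the total.

We have not obtained a complete list of the facets of $\cim_{5,2}$, so this problem from \cite{CHP} remains open. The facets in Section~\ref{sec:size} are specified only through their restrictions to a face, and explicit liftings would be of interest. We also do not know whether the factor $\log^3n$ in Theorem~\ref{thm:size} can be removed.

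\end{document}
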